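# Translating BDDs to Mental Programs without Intersection Needs Nearly Quadratic Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic model checking for Dynamic Epistemic Logic stores accessibility relations as Binary Decision Diagrams (BDDs), whereas succinct models store them as mental programs. Behnke, Gattinger, Ghosh and Wang translate BDDs to intersection-free mental programs of exponential length, and conjecture that no translation avoids this blowup.

We determine the worst-case cost up to polylogarithmic factors, for the interleaved variable order and programs without additional variables. Our main result is an unconditional lower bound: there are BDDs with at most $s$ nodes for which every intersection-free program has length at least $s^2/\log^{O(1)}s$. For interleaved BDDs over a vocabulary of size $n$, length $O(n+s^2\log s)$ always suffices. With intersection, length $O((n+s)\log^2(n+s))$ suffices, and this holds under every variable order. Hence the conjecture is false, but a nearly linear translation has to use intersection.

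## 1 Introduction

Dynamic Epistemic Logic (DEL) describes what agents know and how events change their knowledge. Its Kripke models are often too large to list, so model checking works with compressed descriptions of the accessibility relations. Two kinds of description are established:

- Symbolic structures [4] describe a relation by a BDD [5] that reads the source state and the target state.
- Succinct models [7] describe a relation by a mental program, built from assignments and tests as in [2], that turns the source state into the target state.

Behnke, Gattinger, Ghosh and Wang [3] give translations in both directions. Their translation from BDDs to programs assumes the interleaved variable order, does not use intersection, and has exponential output. They conjecture that every translation in this direction is exponential, because a program has no spare variables in which to keep its place in the BDD [3, Section 4.2].

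**Example 1.1.** The candidate for a hard relation in [3] is the identity on those states where $\lceil n/2\rceil$ of the $n$ variables are true. Choose a set $C$ of $\lceil\log(n+1)\rceil$ variables. For each $a\subseteq C$, consider the following program. It tests that the true variables of $C$ are exactly those in $a$, and writes $|a|$ to $C$ in binary. It increments this counter once for each true variable outside $C$, tests the result, and restores $a$. The union of these $O(n)$ programs defines the relation and has length $O(n^2\log n)$.

Thus a program can borrow variables, at the price of repeating the same computation once for each value they might have had. We show that without intersection this repetition is unavoidable in general, and that intersection removes it. Table 1 summarises the results.

| Programs | Variable order | Upper bound | Worst-case lower bound |
|---|---|---|---|
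| Translation of [3] | interleaved | exponential | – |
| Without $\cap$ | interleaved | $O(n+s^2\log s)$: Theorem 2.2 | $s^2/\log^{O(1)}s$: Theorem 3.1 |
| With $\cap$ | any | $O((n+s)\log^2(n+s))$: Theorem 2.5 | $\Omega(s)$: Corollary 3.11 |

*Table 1: Program length for a BDD with $s$ nodes over a vocabulary of size $n$.*

A BDD can be written down with $O(s\log(n+s))$ bits, so counting BDDs cannot give a quadratic lower bound. Lower bounds for converting automata to regular expressions [8] do not apply either, since a mental program may compute with its state. Instead we cut a supposedly short program into small parts, and show that one part alone determines much of a random table stored in the BDD. The main difficulty is that the other parts may rename and discard states in ways that depend on the table. Our hard relations are not explicit, and they use only $\log^{O(1)}s$ variables.

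The succinctness of related action languages is studied in [13], and computing functions without additional memory in [6]. Simulating a diagram with a program counter is folklore [9]. Counting the pairs that pass through one node is the standard method for rectifier networks, going back to Nechiporuk; see [11]. Our final counting step resembles lower bounds for induced-universal graphs such as [10]. The one deep result we use is the graph decomposition of Abboud, Fischer, Kelley, Lovett and Meka [1], which builds on Kelley, Lovett and Meka [12].

We finish this section with the definitions. Section 2 gives the two translations and Section 3 the lower bound. Section 4 lists open questions, and the appendix contains the longer proofs. Logarithms are binary.

**Definition 1.2.** Fix a vocabulary $V=\{p_1,\dots,p_n\}$. A *state* is a subset of $V$, also viewed as a bit vector. *Mental programs* are given by
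$$\pi ::= p\leftarrow\top \mid p\leftarrow\bot \mid \beta? \mid \pi\cup\pi \mid \pi;\pi \mid \pi\cap\pi,$$
where $p\in V$ and $\beta$ is a Boolean formula over $V$ built with $\neg$ and $\wedge$. Each program defines a relation on states. An assignment sets one variable, $\beta?$ is the identity on the states satisfying $\beta$, and the operators denote union, composition and intersection. The *length* of a program is the number of its assignments plus the lengths of its test formulas.

For $a\subseteq C\subseteq V$ we use three abbreviations adapted from [3], each of length $O(|C|+1)$. The formula $\mathsf{of}(a,C)$ says that the true variables of $C$ are those in $a$. The program $\mathsf{goto}(a,C)$ makes this formula true, and $\mathsf{change}(C)$ gives arbitrary values to $C$. Neither program touches variables outside $C$. By listing its pairs, any relation gets an intersection-free program of length $O(n4^n)$.

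**Definition 1.3.** Let $V'$ be a primed copy of $V$. An ordered BDD over $V\cup V'$ *encodes* the set of pairs $(x,y)$ such that it accepts $x\cup y'$. Its *size* is its number of nodes. It is *interleaved* if its variable order is $p_1,p_1',\dots,p_n,p_n'$.

## 2 Translating BDDs to Mental Programs

In this section we fix a BDD of size $s$ and put $k=\lceil\log s\rceil$. The empty and the total relation have programs of length $O(n)$, so we assume that both leaves occur. We give the nodes distinct $k$-bit codes.

**Definition 2.1.** A *rule* on a set $C$ of variables replaces one given valuation $a$ of $C$ by another valuation $b$, and otherwise does nothing. For $C\subseteq V$ it is the program
$$(\mathsf{of}(a,C)?;\mathsf{goto}(b,C))\cup(\neg\mathsf{of}(a,C))?.$$
A *register* is a set of $k$ variables holding the code of a node. For $z\in V\cup V'$, the sequence $\mathsf{step}(z)$ has two rules for each node labelled $z$. They act on the register and on the variable that currently holds the value of $z$, and replace the code of the node by the code of the appropriate child.

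No child of a node labelled $z$ is labelled $z$, so at most one rule of a step applies. All steps together have at most $2s$ rules.

### 2.1 Without Intersection

**Theorem 2.2.** *Every interleaved BDD of size $s$ has an equivalent intersection-free mental program of length $O(n+s^2\log s)$.*

*Proof.* If neither $p$ nor $p'$ labels a node, we drop $p$ and append $\mathsf{change}(\{p\})$ to the result. Hence we may assume $n\le s$. If $n\le k$, we list the relation.

Otherwise let $C=\{p_1,\dots,p_k\}$ be the register. For $a,b\subseteq C$, let $\langle a,b\rangle$ be the code of the node reached after reading $a\cup b'$. Let $\pi_b$ be the composition of the following programs:

1. $\bigcup_{a\subseteq C}(\mathsf{of}(a,C)?;\mathsf{goto}(\langle a,b\rangle,C))$.
2. For $i=k+1,\dots,n$, the program $\mathsf{step}(p_i);\mathsf{change}(\{p_i\});\mathsf{step}(p_i')$, where both steps read the variable $p_i$.
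3. A test that $C$ holds the code of $\top$, followed by $\mathsf{goto}(b,C)$.

The register follows the path that the BDD takes on the source and target values. So $\pi_b$ defines exactly the encoded pairs $(x,y)$ with $y\cap C=b$. It has length $O(s\log s)$, and we take the union over the $2^k\le 2s$ choices of $b$. ∎

### 2.2 With Intersection

Intersection lets us use the target state as memory too.

**Definition 2.3.** A *routine* is a sequence of instructions acting on a pair $(x,y)$, viewed as a memory with locations $V\cup V'$. There are two kinds of instruction.

- A *local instruction* applies to $x$ a mental program that defines a total function. Its cost is its length.
- A *transfer* simultaneously copies distinct locations in one half of the memory to equally many distinct locations in the other half. Its cost is $n$.

The routine *accepts* $(x,y)$ if location $p_1$ is false at the end.

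**Lemma 2.4.** *The pairs accepted by a routine of total cost $m$ are defined by a mental program of length $O(m+n)$.*

*Proof.* The empty routine corresponds to $\neg p_1?;\mathsf{change}(V)$. Suppose that $\pi$ corresponds to a routine, and put one more instruction in front. For a local instruction $\sigma$ we take $\sigma;\pi$.

For a transfer between $a_1,\dots,a_j\in V$ and $c_1',\dots,c_j'\in V'$, let $\mathsf{eq}$ relate $x$ to $y$ iff $x(a_i)=y(c_i)$ for all $i$. It has a program of length $O(n)$: move the value of each $a_i$ to $c_i$ by at most $n$ swaps, and then change all variables except the $c_i$. Each swap is a case distinction of constant length. A transfer into $V$ and a transfer into $V'$ now correspond to
$$\mathsf{change}(\{a_1,\dots,a_j\});(\mathsf{eq}\cap\pi)\qquad\text{and}\qquad(\mathsf{eq}\cap\pi);\mathsf{change}(\{c_1,\dots,c_j\}),$$
respectively. In all cases $\pi$ occurs only once. ∎

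**Theorem 2.5.** *Every BDD of size $s$, under any variable order, has an equivalent mental program of length $O((n+s)\log^2(n+s))$.*

*Proof.* If $2n-3<k$, we list the relation, in length $O(s\log s)$. Otherwise we distinguish the eight values of $p_1,p_2,p_3$ by tests. It then suffices to treat a BDD that does not read these variables. We use $p_1$ as a flag and $p_2,p_3$ as scratch locations. The register consists of the locations of the first $k$ remaining variables in the order.

The following $O(s)$ rules, each on at most $k+1$ locations, evaluate the BDD. First clear the flag. For each of the $2^k$ valuations of the register, one rule applies if the flag is clear and the register has this valuation. It sets the flag and writes the code of the node reached on this valuation. Then perform the steps for all later variables. A last rule clears the flag if the register holds the code of $\top$. It remains to implement these rules by a routine.

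Suppose $n<8k$. We test the condition of a rule by copying its locations to $p_3$ one at a time, accumulating the answer in $p_2$. We then copy each location to $p_3$ again, overwrite it if $p_2$ is true, and copy it back. A rule costs $O(kn)$, so the total is $O(s\log^2s)$.

Suppose $n\ge 8k$. Given $b$ free locations in $V$, we can exchange the contents of up to $b$ other locations of $V$ with locations of $V'$ at cost $O(n)$, using local copies and two transfers. We first bring the register into $V$ by at most $k$ single exchanges and initialise it locally. Then we work in rounds, starting with $b=1$.

In a round we bring the next $b$ variables into $V$ without displacing the register, the flag or the free locations. There is room as long as $b\le n/4$. We perform their steps locally, after which their locations are free too. So we may double $b$ in each round until it reaches $\lfloor n/4\rfloor$, and $O(\log n)$ rounds suffice. All positions are known in advance. The total cost is $O(kn+n\log n+sk)$.

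In both cases Lemma 2.4 gives the result. ∎

Theorems 2.2 and 2.5 each refute the conjecture of [3].

## 3 A Lower Bound without Intersection

We now show that the repetition in Theorem 2.2 is necessary.

**Theorem 3.1.** *There is a constant $c$ with the following property. For every sufficiently large $s$ there is an interleaved BDD of size at most $s$, over a vocabulary of size at most $\log^c s$, for which every equivalent intersection-free mental program has length at least $s^2/\log^c s$.*

From now on $k$ is a sufficiently large integer, and
$$w=2^k,\qquad L=k^2-k+1,\qquad S=2^{k^2},\qquad \Delta=k^4,\qquad P=\Delta^{15}.$$

The BDD will store a table with $w$ entries. Its relation will be a union of many graphs, whose isomorphism types spell out entries of the table. Section 3.1 shows that a single relation can contain only few of these types, however its states are renamed. Section 3.2 defines the BDD and bounds the rectangles in its relation. Section 3.3 deduces that a short program has a small part containing too many types.

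### 3.1 Graphs That Cannot Be Confused

**Definition 3.2.** A *type* is a tuple $\tau=(\tau_1,\dots,\tau_L)$ with $\tau_i\in\{0,1\}^{2P}$. For $1\le i\le L$ and $1\le b\le 2P$, put
$$j(i,b)=3P+3\big(2P(i-1)+b\big).$$
These are distinct multiples of $3$ between $3P+3$ and $9LP$.

*Slot* $(i,b)$ is a list of $2P^3j(i,b)$ coordinates. The type $\tau$ cuts it into $2P^3$ consecutive *segments*. Half of them have length $j(i,b)-1-\tau_i(b)$, and half have length $j(i,b)+1+\tau_i(b)$. The slots with first index $i$ form *block* $i$.

Let $\nu$ be the total number of coordinates and $r$ the total number of segments. Both are polynomial in $k$ and independent of $\tau$. Let $q$ be the power of two with $\nu^8\le q<2\nu^8$, and define
$$G_\tau=\{(x,y)\in\mathbb F_q^\nu\times\mathbb F_q^\nu : \langle x_\sigma,y_\sigma\rangle=1\text{ for every segment }\sigma\}.$$

We view $G_\tau$ as a bipartite graph. It has $N_0=q^\nu$ vertices on each side and maximum degree $D=q^{\nu-r}$.

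**Lemma 3.3.** *The graphs $G_\tau$ have the following properties.*

1. *Let $A\times B\subseteq G_\tau$ be non-empty, and let the projection $A_i$ of $A$ to block $i$ have an affine hull of dimension $d$. Then $|A||B|\le D|A_i|/q^d\le D$.*
2. *For all $f,g:\mathbb F_q^\nu\to[-1,1]$,*
$$\Big|\frac1{N_0D}\sum_{(x,y)\in G_\tau}f(x)g(y)-\mathbb E f\cdot\mathbb E g\Big|\le 2^{-P}.$$
3. *If $\tau\ne\tau'$, then a bipartite graph that embeds into both $G_\tau$ and $G_{\tau'}$ has at most $2^{-2P}N_0D$ edges. Embeddings respect the two sides and need not be induced.*

*Proof sketch.* The first two items use linear algebra and character sums. For the third, the $j(i,b)$-th moment of the number of common neighbours reveals $\tau_i(b)$. See the appendix for the full proof.

Put $N_1=q^{4kL}$ and $N=N_0N_1$. Our vocabulary has $n=\log N=k^{O(1)}$ variables, and $Z$ denotes its set of $N$ states. Since $\log q=O(\log k)$, we have $\log N_1=O(k^3\log k)$, and in particular $N_1^2\le2^\Delta$.

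**Definition 3.4.** A relation $\Gamma\subseteq Z\times Z$ *hosts* $\tau$ if there are $X,Y\subseteq Z$ such that the bipartite graph $\Gamma\cap(X\times Y)$, with sides $X$ and $Y$, embeds into $G_\tau$ and has at least $2^{-\Delta}N_0D$ edges.

Nothing is required of $\Gamma$ outside $X\times Y$, and different types may use different sets and embeddings. Nevertheless, few of the $2^{2PL}$ types can be hosted at once.

**Lemma 3.5.** *Every relation $\Gamma\subseteq Z\times Z$ hosts fewer than $2^P$ types.*

*Proof sketch.* By Lemma 3.3(3), most edges used for one type lie outside the rectangles $X\times Y$ of all other types. The decomposition of [1] shows that such edges cannot form a noticeable part of graphs that mix as well as in Lemma 3.3(2). See the appendix for the full proof.

### 3.2 The Hard Relation

For each $v\in\{0,1\}^k$ and each of the $\nu$ coordinates $h$, we choose a permutation $\alpha_{v,h}$ of $\mathbb F_q$. For a vector $x$ on the coordinates of one block, $\alpha_v(x)$ denotes the result of applying these permutations entry by entry.

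**Lemma 3.6.** *The permutations can be chosen so that the following holds in every block. Let $v^0,\dots,v^k$ be distinct, let $W$ be an affine subspace of dimension $d$, let $y^1,\dots,y^k$ be vectors without zero entries, and let $c\in\mathbb F_q$. Then at most $q^d/w+2q^{d/2}$ vectors $x$ satisfy*
$$\alpha_{v^0}(x)\in W\qquad\text{and}\qquad\langle\alpha_{v^t}(x),y^t\rangle=c\quad\text{for }t=1,\dots,k.$$

*Proof sketch.* For random permutations, each equation removes at least half of the remaining vectors, apart from $q^{d/2}$ exceptions. See the appendix for the full proof.

We fix such permutations. A state is now read as
$$\text{selector }1,\ \text{block }1,\ \dots,\ \text{selector }L,\ \text{block }L,$$
with field elements written in binary. A *selector* consists of $2k$ *cells*, each an element of $\mathbb F_q^2$. So the selectors together have $N_1$ values, and the blocks together have $N_0$ values.

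Two cells $a,b$ *match* if $a_2+b_2=a_1b_1$, and their *colour* is then $a_1+b_1$. A cell has exactly one match of each colour. Two distinct cells have at most one common match, as one sees by subtracting their equations.

Fix $2k$ distinct elements of $\mathbb F_q$. The *codeword* of $v\in\{0,1\}^k$ lists the values at these elements of the polynomial with coefficient vector $v$. Any $k$ entries of the codeword determine $v$.

**Definition 3.7.** A *table* is a map $F:\{0,1\}^k\to\{0,1\}^{2P}$. For a string $u\in\{0,1\}^{k^2}$ and $1\le i\le L$, let $v_i=u_i\dots u_{i+k-1}$ be its $i$-th *window*. Put $\tau(u)=(F(v_1),\dots,F(v_L))$. For a state $x$, let $\alpha_u(x)\in\mathbb F_q^\nu$ be obtained by applying $\alpha_{v_i}$ to block $i$, for each $i$.

The relation $R_u$ consists of the pairs of states $(x,y)$ such that:

1. for each $i$, corresponding cells in selector $i$ of $x$ and $y$ match, and their colours spell the codeword of $v_i$;
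2. $(\alpha_u(x),\alpha_u(y))\in G_{\tau(u)}$.

Such a pair is *generic* if $\alpha_u(x)$ and $\alpha_u(y)$ have no zero entry. Finally, $R_F=\bigcup_uR_u$.

The relation $R_F$ is symmetric. It is the disjoint union of the $S$ relations $R_u$. Each $R_u$ consists of $N_1$ disjoint copies of $G_{\tau(u)}$, one for each value of the selectors of $x$.

The graph $G_\tau$ has at least $(1-r/q)N_0D$ edges, and at most $2\nu N_0D/q$ of them have a zero entry. Hence $R_F$ has at least $\frac34SND$ generic pairs.

**Lemma 3.8.** *For every $F$, the relation $R_F$ has an interleaved BDD of size $wk^{O(1)}$.*

*Proof.* Read $x$ and $y$ in parallel and reject at the first violation. Inside block $i$ we remember $v_i$, which determines the permutations and the segments. Inside selector $i$ we remember the colours seen so far, and also $v_{i-1}$ if $i>1$. There are at most $2w$ possibilities for this, since $v_{i-1}$ leaves two choices for $v_i$.

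In addition we store at most four field elements: the current two cells, or the current two coordinates and a partial inner product. So each of the $2n$ levels needs $O(wq^4)$ nodes. ∎

Put $K=(4w^2)^L$. The next lemma says that a rectangle with two large sides holds far fewer generic pairs than a typical row of $R_F$, which has about $SD$ of them.

**Lemma 3.9.** *If $A\times B\subseteq R_F$ and $|A|,|B|>K$, then $A\times B$ contains at most $(k+2)SD/w$ generic pairs.*

*Proof sketch.* On the rectangle, each window is a function of one of the two states. If neighbouring windows depend on different states, their common bits are constant. Otherwise Lemma 3.6 shows that the other side of the rectangle fits only $k$ values of some window well. See the appendix for the full proof.

### 3.3 Cutting a Program into Parts

A *flow graph* is a directed graph of out-degree at most two whose edges are labelled by assignments or by tests of literals or constants. We call its vertices *points*. A *configuration* is a point together with a state, and a *run* follows edges while executing their labels.

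A relation on $Z$ is *small* if it is defined by the runs between two points of a flow graph with at most $7w/k^2$ points. There are $4n+2$ labels, so each point is described by $O(k)$ bits. Hence there are at most $2^{O(w/k)}\le2^w$ small relations.

**Lemma 3.10.** *If $R_F$ has an intersection-free program of length at most $w^2/k^4$, then some small relation hosts $\tau(u)$ for at least $S/w^2$ strings $u$.*

*Proof.* **The flow graph.** Push negations inside the tests, and replace conjunction by composition and disjunction by union. The syntax tree now has fewer than $2w^2/k^4$ nodes, and all tests are literals or constants.

We use Thompson's construction [14]. Each tree node gets an entry point and an exit point. At a leaf they are joined by an edge with the leaf's label. At a union, edges lead from the entry to the entries of both children, and from their exits to the exit. A composition gets a third point, through which the exit of its first child is joined to the entry of its second child. Its entry leads to the first child, and the second child leads to its exit. All these connecting edges have label $\top?$.

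The resulting flow graph is acyclic. Its runs from the entry of the root to the exit of the root define $R_F$. Every edge joins points of the same tree node, or points of a parent and its child.

**Marked points.** Let $t=\lfloor w/k^2\rfloor$. Repeatedly mark a lowest tree node whose remaining subtree has at least $t$ nodes, and remove that subtree from consideration. Also mark the root. The unmarked nodes form components with fewer than $t$ nodes each. Call the points of marked nodes *marked*. There are at most $3(2w^2/(k^4t)+1)\le7w/k^2$ of them.

For marked points $c,c'$, let $\Gamma_{c,c'}$ be defined by the runs from $c$ to $c'$ with no marked point in between. The interior of such a run stays in one component, and at most two components can be entered from $c$. Thus at most $6t+2$ points are involved, and $\Gamma_{c,c'}$ is small.

**One part carries many pairs.** For a configuration $(c,z)$, let $A(c,z)$ be the set of initial states from which it can be reached. Let $B(c,z)$ be the set of final states that can be reached from it. Concatenating runs gives $A(c,z)\times B(c,z)\subseteq R_F$.

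Call the configuration *wide* if both sets have more than $K$ elements. By Lemma 3.9, the rectangles of wide configurations at marked points together contain at most
$$\frac{7w}{k^2}\cdot N\cdot\frac{(k+2)SD}{w}\le\frac14SND$$
generic pairs. So at least $\frac12SND$ pairs of $R_F$ lie in none of these rectangles.

Take such a pair $(x,y)$ and a run for it. No marked configuration on the run is wide. The initial configuration has $A=\{x\}$, and the final one has $B=\{y\}$. Let $(c',z')$ be the first marked configuration after the initial one with $|B(c',z')|\le K$, and let $(c,z)$ be the marked configuration before it. The latter is initial or has $|B(c,z)|>K$. In both cases $|A(c,z)|\le K$. Thus
$$(z,z')\in\Gamma_{c,c'},\quad x\in A(c,z),\quad y\in B(c',z'),\quad |A(c,z)|,|B(c',z')|\le K.\tag{1}$$
We say that $(c,c')$ *carries* $(x,y)$ if (1) holds for some $z,z'$.

There are at most $w^2/4$ choices of $(c,c')$, so one of them carries at least $2SND/w^2$ pairs. Fix it and put $\Gamma=\Gamma_{c,c'}$. Since $|R_u|\le ND$, there are at least $S/w^2$ strings $u$ for which at least $ND/w^2$ pairs of $R_u$ are carried. We show that $\Gamma$ hosts $\tau(u)$ for each of these strings.

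**The embedding.** One of the $N_1$ copies of $G_{\tau(u)}$ in $R_u$ has at least $N_0D/w^2$ carried pairs. Let $X_0$ and $Y_0$ be its sides. The selectors are fixed on both sides, so $R_F\cap(X_0\times Y_0)$ is exactly this copy.

Form a bipartite graph that joins $x\in X_0$ to $z\in Z$ if $x\in A(c,z)$ and $|A(c,z)|\le K$. It has at most $KN$ edges, and each $z$ has degree at most $K$. Put $K^*=4w^2KN_1$. At most $N_0/(4w^2)$ vertices $x$ have degree above $K^*$. Deleting them loses at most $N_0D/(4w^2)$ carried pairs. By Kőnig's edge-colouring theorem, the remaining graph is a union of $K^*$ matchings.

Do the same for $Y_0$ and the sets $B(c',z')$. At least $N_0D/(2w^2)$ carried pairs remain. Hence we can choose one matching on each side such that (1) holds, with $z,z'$ the partners of $x,y$, for at least
$$\frac{N_0D}{2w^2(K^*)^2}\ge2^{-\Delta}N_0D$$
pairs $(x,y)$. Here we used $\log K^*=O(k^3\log k)$.

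Let $X$ and $Y$ be the sets of matched states $z$ and $z'$. Then $\Gamma\cap(X\times Y)$ has at least $2^{-\Delta}N_0D$ edges. For every edge of it, concatenating three runs shows that the partners of its ends are related by $R_F$. So the two matchings embed it into the copy of $G_{\tau(u)}$. ∎

*Proof of Theorem 3.1.* For a small relation $\Gamma$, let $\Lambda(\Gamma)\subseteq\{0,1\}^{2P}$ be the set of all entries $\tau_i$ of types hosted by $\Gamma$. This set does not depend on $F$, and $|\Lambda(\Gamma)|\le L2^P$ by Lemma 3.5.

For a uniformly random table $F$, the probability that at least $w/4$ arguments are mapped into $\Lambda(\Gamma)$ is at most
$$2^w(L2^{-P})^{w/4}<2^{-w}.$$
There are at most $2^w$ small relations. Hence we can fix $F$ such that $|F^{-1}(\Lambda(\Gamma))|<w/4$ for all of them.

Suppose that $R_F$ has an intersection-free program of length at most $w^2/k^4$. Take $\Gamma$ from Lemma 3.10 and put $H=F^{-1}(\Lambda(\Gamma))$. At least $S/w^2=w^{k-2}$ strings have all their windows in $H$. A string is the concatenation of $k$ disjoint windows, so $|H|^k\ge w^{k-2}$. This gives $|H|\ge w^{1-2/k}=w/4$, a contradiction.

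By Lemma 3.8, the BDD of $R_F$ has size at most $2^kk^{c_1}$ for a constant $c_1$. Given $s$, choose the largest $k$ for which this is at most $s$. Then $w\ge s/\log^{O(1)}s$ and $n=\log^{O(1)}s$, and the theorem follows. ∎

**Corollary 3.11.** *Consider interleaved BDDs of size at most $s$ over vocabularies of size at most $s$. Up to polylogarithmic factors, the worst-case length of a shortest equivalent mental program is $s$ with intersection and $s^2$ without it.*

*Proof.* By Theorems 2.2, 2.5 and 3.1, only the linear lower bound remains. The BDD for $p_1\wedge\dots\wedge p_n$ has $n+2$ nodes. Its relation allows every variable to change, so any program for it has at least $n$ assignments. ∎

## 4 Conclusions and Future Work

We showed that BDDs translate to mental programs of nearly linear length, which refutes the conjecture of [3]. The lack of spare variables that motivated the conjecture does have a cost. For intersection-free programs and the interleaved order, that cost is one extra factor of the BDD size in the worst case, up to polylogarithmic factors.

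Three questions remain. Our lower bound uses random choices and very large constants, and we do not have an explicit hard relation. Our hard BDDs have superpolynomial size in the number of variables, and we do not know the optimal intersection-free bound for BDDs of polynomial size. Finally, we have not determined the intersection-free exponent for arbitrary variable orders. By Theorem 3.1 it is at least two.

## A Proofs

### Proof of Lemma 3.3

Write $\ell_\sigma$ for the length of segment $\sigma$.

**Item 1.** Let $d_\sigma$ be the dimension of the affine hull of the projection of $A$ to $\sigma$. This projection lies in an affine hyperplane that misses $0$, so its linear span has dimension $d_\sigma+1$. The projection of $B$ therefore has at most $q^{\ell_\sigma-1-d_\sigma}$ elements. Hence $|B|\le Dq^{-\sum_\sigma d_\sigma}$.

Moreover, $|A|$ is at most $|A_i|$ times the product of the $q^{d_\sigma}$ outside block $i$, and $d$ is at most the sum of the $d_\sigma$ inside block $i$. Multiplying gives the first inequality. The second holds because $|A_i|\le q^d$.

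**Item 2.** For a non-trivial additive character $\psi$ of $\mathbb F_q$,
$$q^r\,\mathbf 1_{G_\tau}(x,y)=\sum_{a\in\mathbb F_q^r}\prod_\sigma\psi\big(a_\sigma(\langle x_\sigma,y_\sigma\rangle-1)\big).$$
Multiply by $f(x)g(y)$ and average over all $x,y$. The term $a=0$ gives $\mathbb Ef\cdot\mathbb Eg$.

Every term is a tensor product of matrices, one per segment. The operator norm of such a matrix, divided by $q^{\ell_\sigma}$, is $1$ if $a_\sigma=0$ and $q^{-\ell_\sigma/2}$ otherwise. As $\ell_\sigma\ge3P$, the terms with $a\neq0$ contribute at most
$$(1+q^{1-3P/2})^r-1\le2^{-P}.$$

**Item 3.** For a bipartite graph $E$, let $c(y,y')$ be the number of common neighbours of two right vertices, which may be equal. Put
$$\Phi_j(E)=\sum_{y,y'}c(y,y')^j,\qquad \varphi_\tau(j)=\sum_\sigma\max(0,j-\ell_\sigma).$$
Let $j$ be a positive multiple of $3$, so that no segment has length $j$. We claim that if $E\subseteq G_\tau$ has $\eta N_0D$ edges, then
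$$\eta^{2j}q^{\varphi_\tau(j)}\ \le\ \Phi_j(E)\,q^{-2\nu-j(\nu-2r)}\ \le\ 2q^{\varphi_\tau(j)}.\tag{2}$$

For the upper bound, consider one segment of length $\ell$. Two vectors have $q^{\ell-1}$ common neighbours if they are equal and non-zero, $q^{\ell-2}$ if they are linearly independent, and none otherwise. So the segment contributes a factor of at most
$$q^{2\ell+j(\ell-2)}(1+q^{j-\ell})\le(1+1/q)\,q^{2\ell+j(\ell-2)+\max(0,j-\ell)}.$$
Multiply over all segments and use $(1+1/q)^r\le2$.

For the lower bound, let $J$ be the set of segments shorter than $j$. Let $r_J$ be their number and $\nu_J$ their total length. Group the edges of $E$ by $(x,y_J)$. There are at most $q^{\nu+\nu_J-r_J}$ groups, so by Cauchy–Schwarz
$$\sum_{y_J=y'_J}c(y,y')\ge|E|^2q^{-\nu-\nu_J+r_J}.$$
This sum has $q^{2\nu-\nu_J}$ terms, so their mean is at least $\eta^2q^{\nu-2r+r_J}$. Convexity and $jr_J-\nu_J=\varphi_\tau(j)$ complete the proof of (2).

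Now suppose, without loss of generality, that $\tau_i(b)=1$ and $\tau'_i(b)=0$, and take $j=j(i,b)$. Slot $(i,b)$ contributes $2P^3$ to $\varphi_\tau(j)$ and $P^3$ to $\varphi_{\tau'}(j)$. In every other slot the segments are all shorter than $j$ or all longer than $j$, so it contributes equally to both.

If $E$ embeds into both graphs, (2) therefore gives $\eta^{2j}\le2q^{-P^3}\le2^{-P^3}$. Since $j\le9LP$, we obtain $\eta\le2^{-P^2/(18L)}\le2^{-2P}$. ∎

### Proof of Lemma 3.5

We use the following combination of Theorems 2.1 and 3.1 of [1], with their $\epsilon$ set to $1/320$. The first of these theorems comes from [12]. Item 1 below is the form of the decomposition stated in the paragraph after Theorem 3.1 in [1].

For 0/1 matrices $\mathsf A$ on $Z\times T$ and $\mathsf B$ on $T\times Z$, a *path* is a triple $(x,\tau,y)$ with $\mathsf A(x,\tau)=\mathsf B(\tau,y)=1$. The *density* of a matrix is its mean entry.

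**Theorem A.1** ([1, 12]). *For all such $\mathsf A,\mathsf B$ and every $d\ge640$ there are $2^{O(d^7)}$ pieces $(Z',T',Z'',\mathsf A',\mathsf B')$, where $Z',Z''\subseteq Z$, $T'\subseteq T$, and $\mathsf A',\mathsf B'$ are 0/1 matrices on $Z'\times T'$ and $T'\times Z''$, with the following properties.*

1. *The paths of $(\mathsf A,\mathsf B)$ are the disjoint union of the paths of the pieces.*
2. *The volumes $\mathrm{vol}=|Z'||T'||Z''|/(|Z|^2|T|)$ of the pieces sum to at most $2(d+2)^2$.*
3. *Suppose that both matrices of a piece have density above $2^{-d}$, and let $\theta$ be the product of the two densities. Then*
$$p(x,y)=\frac1{|T'|}\sum_{\tau\in T'}\mathsf A'(x,\tau)\mathsf B'(\tau,y)$$
*lies between $3\theta/4$ and $5\theta/4$ for all but a $2^{-d/640}$ fraction of $Z'\times Z''$.*

Our use of this theorem follows the pattern of the communication lower bound in [12].

Suppose that $\Gamma$ hosts a set $T$ of $2^P$ types, with witnesses $X_\tau,Y_\tau$. Put $E_\tau=\Gamma\cap(X_\tau\times Y_\tau)$. Extend the inverses of the two embedding maps to injections $\mathbb F_q^\nu\to Z$. Let $\mu_\tau$ be the measure on $Z\times Z$ that gives mass $1/(N_0D)$ to the image of each edge of $G_\tau$. Its total mass is at most $1$, and $\mu_\tau(E_\tau)\ge2^{-\Delta}$.

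For $\tau'\ne\tau$, the set $E_\tau\cap(X_{\tau'}\times Y_{\tau'})$ equals $E_\tau\cap E_{\tau'}$, so it embeds into both $G_\tau$ and $G_{\tau'}$. By Lemma 3.3(3) its $\mu_\tau$-mass is at most $2^{-2P}$. Let $U_\tau$ be the set of pairs in $E_\tau$ that lie in no other rectangle $X_{\tau'}\times Y_{\tau'}$. Then
$$\mu_\tau(U_\tau)\ge2^{-\Delta}-2^{-P}\ge2^{-\Delta-1}.\tag{3}$$

Next, let $h$ be a non-negative function on $Z\times Z$ of the form $\sum_ic_if_i(x)g_i(y)$, with $|f_i|,|g_i|\le1$ and $\sum_i|c_i|\le C$. By Lemma 3.3(2), the integral $\mu_\tau(h)$ is within $2^{-P}C$ of the mean of $h$ on a rectangle with $N_0^2$ elements. Since $(N/N_0)^2\le2^\Delta$, we get
$$\mu_\tau(h)\le2^\Delta\,\mathbb E_{Z\times Z}h+2^{-P}C.\tag{4}$$

Put $e=4\Delta$ and $d=2560e^2$. Apply Theorem A.1 to the matrices that record $x\in X_\tau$ and $y\in Y_\tau$. Define the *weight* of a piece as
$$\frac1{|T|}\sum_{\tau\in T'}\mu_\tau\{(x,y)\in U_\tau : (x,\tau,y)\text{ is a path of the piece}\}.$$
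By (3) and item 1, the weights sum to at least $2^{-\Delta-1}$. We claim that every piece has weight at most
$$2^{\Delta+1-e}\,\mathrm{vol}+2^{3e^2-P}.\tag{5}$$

**Case 1: one of the two densities is at most $2^{-e}$.** Apply (4) to $h(x,y)=\mathsf A'(x,\tau)\mathsf B'(\tau,y)$, extended by zero, for each $\tau\in T'$. Summing bounds the weight by $2^{\Delta-e}\mathrm{vol}+2^{-P}$.

**Case 2: $|T'|<2^{2e+1}$.** The weight is at most $|T'|/|T|\le2^{2e+1-P}$.

**Case 3: neither of the above.** Then $\theta>2^{-2e}$. A pair in $U_\tau$ is joined by only one path. So if it lies in $Z'\times Z''$, it has $p\le1/|T'|\le\theta/2$.

Let $h=(2-2p/\theta)^e$ on $Z'\times Z''$, and $h=0$ elsewhere. As $e$ is even, $h$ is non-negative. Moreover, $h\ge1$ on $U_\tau\cap(Z'\times Z'')$. Expanding the power shows that $h$ has the form required for (4), with
$$C\le(2+2/\theta)^e\le2^{3e^2}.$$
The same number bounds $h$ pointwise. By item 3, we have $h\le2^{-e}$ on all but a $2^{-4e^2}$ fraction of $Z'\times Z''$. So its mean there is at most $2^{-e}+2^{-e^2}\le2^{1-e}$. Applying (4) and summing over $\tau\in T'$ gives (5).

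Finally, summing (5) over all pieces yields
$$2^{-\Delta-1}\le2^{2-3\Delta}(d+2)^2+2^{O(\Delta^{14})-P}.$$
Since $d=O(\Delta^2)$ and $P=\Delta^{15}$, this is false for large $k$. ∎

### Proof of Lemma 3.6

Choose all permutations independently and uniformly. Fix a block and the data in the statement. Let $A_0=\alpha_{v^0}^{-1}(W)$, and let $A_t$ consist of the vectors in $A_{t-1}$ that satisfy the $t$-th equation. It suffices to ensure that
$$|A_t|\le|A_{t-1}|/2+q^{d/2}\qquad(t=1,\dots,k),\tag{6}$$
because then $|A_k|\le2^{-k}q^d+2q^{d/2}$.

Fix the permutations for $v^0,\dots,v^{t-1}$, and hence $A=A_{t-1}$. Call a value $a$ *heavy* at coordinate $h$ if more than $|A|/\sqrt q$ vectors of $A$ have $x_h=a$. Each coordinate has at most $\sqrt q$ heavy values. Some fixed set of $d$ coordinates determines the vectors of $W$, and hence those of $A_0$. So at most $q^{d/2}$ vectors of $A$ are heavy at all coordinates.

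Now fix $h$, and also fix all permutations for $v^t$ except $\alpha=\alpha_{v^t,h}$. Since $y^t_h\ne0$, a vector $x$ satisfies the $t$-th equation iff $\alpha(x_h)=b(x)$, for a value $b(x)$ that is now determined.

For a non-heavy value $a$ that occurs in $A$ at coordinate $h$, call $(a,b)$ *popular* if at least a $1/(4\nu)$ fraction of the vectors in $A$ with $x_h=a$ have $b(x)=b$. Each $a$ is in at most $4\nu$ popular pairs. Let $g=\lceil\sqrt q/(4\nu)\rceil\ge\nu^3/4$. The probability that at least $g$ pairs $(a,\alpha(a))$ are popular is at most
$$\binom qg\Big(\frac{4\nu}{q-g}\Big)^g\le\Big(\frac{22\nu}{g}\Big)^g\le2^{-\nu^3/4}.$$

Outside this event, count the vectors of $A_t$ that are not heavy at $h$. Popular pairs account for at most $(g-1)|A|/\sqrt q\le|A|/(4\nu)$ of them. The other pairs account for at most $|A|/(4\nu)$. Summing over the at most $\nu$ coordinates gives (6).

There are $q^{O(\nu^2)}=2^{O(\nu^2\log\nu)}$ choices of the block, the data, $t$ and $h$. A union bound completes the proof. ∎

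### Proof of Lemma 3.9

Distinct cells have at most one common match. So at each cell position, the cell is constant on $A$ or constant on $B$. On $A\times B$, its colour is accordingly a function of $y$ alone or of $x$ alone. At least $k$ of the $2k$ positions in selector $i$ are of the same kind. Hence we can assign to each window $v_i$ one of the two states, such that $v_i$ is a function of that state alone.

Fix a string $u$. At each position one of the two cells is constant, and the colour determines the other. So all pairs in $R_u\cap(A\times B)$ have the same selectors, on both sides. Conversely, every pair of $A\times B$ with these selectors is in $R_u$. Thus $R_u\cap(A\times B)$ is a rectangle in one copy of $G_{\tau(u)}$, and it has at most $D$ pairs by Lemma 3.3(1).

**Case 1: two neighbouring windows are assigned different states.** Their $k-1$ common bits are a function of $x$ alone and also of $y$ alone, so they are constant on $A\times B$. At most $2S/w$ strings occur, and $|A||B|\le2SD/w$.

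**Case 2: all windows are assigned the same state.** By symmetry we may assume that it is $y$. Then $B$ is partitioned into sets $B_u$ with $A\times B_u\subseteq R_u$, and all states in $A$ have the same selectors. Since $|A|>(4w^2)^L$, the projection $A_i$ of $A$ to some block $i$ has more than $4w^2$ elements.

Call $v\in\{0,1\}^k$ *exceptional* if there is a string $u$ with $i$-th window $v$ such that $A\times B_u$ contains a generic pair and has more than $2D/w$ pairs. Suppose that there are $k+1$ distinct exceptional values $v^0,\dots,v^k$.

Let $W$ be the affine hull of $\alpha_{v^0}(A_i)$, and let $d$ be its dimension. Applying Lemma 3.3(1) to the rectangle witnessing $v^0$ gives
$$|A_i|>2q^d/w.$$

For $t\ge1$, take a generic pair $(x,y)$ in the rectangle $A\times B_u$ witnessing $v^t$, and let $y^t$ be block $i$ of $\alpha_u(y)$. This vector has no zero entry. Adding the equations of all segments in block $i$ gives $\langle\alpha_{v^t}(a),y^t\rangle=c$ for every $a\in A_i$, where $c\in\mathbb F_q$ is the number of these segments. By Lemma 3.6,
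$$|A_i|\le q^d/w+2q^{d/2}.$$
But $q^d\ge|A_i|>4w^2$ implies $2q^{d/2}<q^d/w$, so the two bounds contradict each other.

Hence there are at most $k$ exceptional values. They are the $i$-th window of at most $kS/w$ strings, each contributing at most $D$ pairs. Every other string contributes at most $2D/w$ generic pairs. The total is at most $(k+2)SD/w$. ∎
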